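\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\fin}{\hfill$\square$\medskip}
\title{Nonparametric estimation for planar random flights observed at sparse times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a planar random flight observed at the times $i\Delta$, $i=0,\dots,n$. Its runs are independent, with a common unknown joint law of duration and velocity. Assume that the speed is bounded, the velocities are not confined to a line, and the durations are non-arithmetic with all exponential moments finite. We prove that, for every $\Delta$, the law of the sampled process determines the joint law. The classical Poisson flight is identified as well. The proof shows that the dependence between two long consecutive increments is an X-ray transform with unknown factors at the endpoints, and removes these factors by a rigidity argument.

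On a uniformly nondegenerate class with bounded runs, the minimax Wasserstein risk for the duration-biased law has order $\log\Delta/\log n$ when $(\log n)^2\le\Delta\le n$. For meshes $\Delta_n\ge1$, uniformly consistent estimation on this class is possible if and only if $\Delta_n=n^{o(1)}$. If the increments are replaced by independent copies, as in the pseudo-likelihood approach, the risk in the same range is at least of order $(\log\Delta/\log n)^{1/2}$.
\end{abstract}

\section{Introduction}

Random motions with finite velocity replace diffusions when the single displacements of an organism matter. In the basic planar model, a particle with speed $c$ takes a new uniform direction at each event of a Poisson process of rate $\lambda$. We call it the \emph{classical flight}; see Stadje (1987) and Kolesnik and Orsingher (2005).

In applications the durations need not be exponential, the directions need not be uniform, and the speed may depend on both (Zaburdaev et al. (2015)). We therefore let the particle perform independent, identically distributed \emph{runs}. A run has duration $S>0$, velocity $V\in\mathbb R^2$ and displacement $Y=SV$. If $s_0=0$ and $s_1<s_2<\cdots$ are the turning times, the position is
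\begin{equation}
X(t)=\sum_{j\ge0}V_j\,(t\wedge s_{j+1}-t\wedge s_j).
\end{equation}
The unknown is the whole law $\mu$ of $Z=(S,Y)$.

Inference for such motions has mostly been parametric. Iacus and Yoshida (2006) estimate the rate of a telegraph process from high-frequency data. De Gregorio (2007) estimates $\lambda$ for the classical flight through a pseudo-likelihood, which treats the observed increments as independent. Ceccarelli et al. (2026) study the identifiability of a three-state model from complete trajectories or particle densities. The distortion caused by sampling is documented by Codling and Hill (2005), Plank and Codling (2009), Rosser et al. (2013) and Bailey and Claridge (2026).

The closest nonparametric results known to us concern pure jump processes. Duval (2012) estimates the jump density of a renewal reward process when the mesh tends to zero. Duval (2014), following Duval and Hoffmann (2011), shows that the estimation of a compound Poisson process breaks down when the mesh grows too quickly.

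Our aim is to find out whether $\mu$ can be recovered when very many turns are hidden between two observations. We obtain three results.

1) \emph{Identification} (Theorem \ref{ident}). Consider flights with bounded speed, velocities not confined to a line, and non-arithmetic durations with an exponential moment. Among them, the law of the process sampled at any mesh determines $\mu$, provided that a certain surface attached to $\mu$ is not a quadric. This proviso is automatic if all exponential moments are finite. The classical flight has a quadric surface, and we prove separately that it is identified.

2) \emph{Optimal rate} (Theorems \ref{upper} and \ref{lower}). On a uniformly nondegenerate class with bounded runs, the minimax Wasserstein risk for the duration-biased version of $\mu$ has order $\log\Delta/\log n$ for $(\log n)^2\le\Delta\le n$.

3) \emph{Cost of independence} (Theorem \ref{indep}). In the same setting, $n$ independent copies of $X(\Delta)$ give at best the square root of this rate.

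The main idea is to use the dependence that the pseudo-likelihood discards. Two long consecutive increments share one run. Its contribution is the average of a Laplace transform along a chord of a convex surface in $\mathbb R^3$, multiplied by an unknown factor at each endpoint. Line integrals in three dimensions are overdetermined (John (1938)), and we use this redundancy to find the factors. Expansions along short chords are a standard tool of integral geometry; for instance, Ilmavirta and Paternain (2018) show that X-ray data can restrict the shape of the boundary.

Section 2 describes the motion and its consecutive increments. Section 3 proves identification. Section 4 introduces an estimator and shows that its rate is optimal. The last section treats independent increments.

\section{Flights with general runs: description and some results}

We assume $\E S<\infty$ and put $\mu^*(ds,dy)=s\,\mu(ds,dy)/\E S$. This duration-biased law determines $\mu$. We use the version of the flight with stationary increments (Asmussen (2003)). The run in progress at time $0$ has law $\mu^*$, its elapsed fraction $U$ is independent and uniform on $(0,1)$, and the other runs are independent with law $\mu$.

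We call $\mu$ \emph{admissible} if
\begin{itemize}
\item[(A1)] $V$ is bounded and is not concentrated on an affine line;
\item[(A2)] $S$ is non-arithmetic and $\E e^{xS}<\infty$ for some $x>0$.
\end{itemize}
For such a law, the functions
\begin{equation}
L(\tau,\xi)=\E e^{-\tau S+\xi\cdot Y},\qquad
g(\tau,\xi)=\int e^{-\tau s+\xi\cdot y}\mu^*(ds,dy)
\end{equation}
are holomorphic near $0\in\mathbb C\times\mathbb C^2$. The equation $L(\Lambda(\xi),\xi)=1$, with $\Lambda(0)=0$, defines a holomorphic function near $0$. Its Hessian at $0$ is the second moment matrix of $Y-S\nabla\Lambda(0)$ divided by $\E S$, and is positive definite by (A1). Let $\Sigma$ be the surface described by $p(\xi)=(\Lambda(\xi),\xi)$. We set
\begin{equation}\label{J}
G(\xi,\xi')=\int_0^1g\big((1-t)p(\xi)+tp(\xi')\big)dt,\qquad
J(\xi,\xi')=\frac{G(\xi,\xi')}{\sqrt{g(p(\xi))\,g(p(\xi'))}},
\end{equation}
and
$$M_t(\xi,\xi')=\E\exp\{\xi\cdot X(t)+\xi'\cdot(X(2t)-X(t))\}.$$

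\begin{theorem}\label{asym}
Let $\mu$ be admissible. For real $\xi,\xi'$ near $0$,
\begin{equation}\label{limit}
\lim_{t\to\infty}e^{-t\Lambda(\xi)-t\Lambda(\xi')}M_t(\xi,\xi')=J(0,\xi)J(\xi,\xi')J(\xi',0).
\end{equation}
Hence the laws of $(X(t),X(2t))$, for $t$ in any unbounded set, determine $\Lambda$ and $J$.
\end{theorem}

\pf Let $X^\circ$ be the flight started at a turn, and put $m_\xi(t)=e^{-t\Lambda(\xi)}\E e^{\xi\cdot X^\circ(t)}$. Conditioning on the first run gives $m_\xi=k+F*m_\xi$, where
$$k(t)=\E[e^{t(\xi\cdot V-\Lambda(\xi))};S>t],\qquad F(ds)=\E[e^{\xi\cdot Y-\Lambda(\xi)S};S\in ds].$$
Here $F$ is a non-arithmetic probability with mean $g(p(\xi))\E S$. The function $k$ is almost everywhere continuous and decays exponentially, and its integral is $G(0,\xi)\E S$. By the key renewal theorem, $m_\xi$ is bounded and tends to $G(0,\xi)/g(p(\xi))$.

Now condition on the run in progress at time $t$. For small $\xi,\xi'$, the event that it lasts longer than $t$ contributes $o(1)$. The expression under the limit in \eqref{limit} is therefore, up to $o(1)$,
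$$\E^*\Big[e^{U(\xi\cdot Y-\Lambda(\xi)S)+(1-U)(\xi'\cdot Y-\Lambda(\xi')S)}\,m_\xi(t-US)\,m_{\xi'}(t-(1-U)S);\,S\le t\Big],$$
where $\E^*$ refers to $\mu^*$. Dominated convergence gives \eqref{limit}. The growth rate of $M_t(\xi,0)$ is $\Lambda(\xi)$. The limit with $\xi'=0$ is $J(0,\xi)^2$, and the general limit then yields $J$.\fin

The next lemma provides the geometric condition used in Section 3.

\begin{lemma}\label{quadric}
If $\mu$ is admissible and $\E e^{xS}<\infty$ for all $x$, then $\Sigma$ is not contained in a quadric.
\end{lemma}

\pf The function $L$ is entire. For real $\xi$ it decreases strictly from $\infty$ to $0$ in $\tau\in\mathbb R$. Thus $\Lambda(\xi)$ is the only real solution of $L=1$. It is analytic on $\mathbb R^2$, it is not affine, and $|\Lambda(\xi)|\le\|V\|_\infty|\xi|$.

Suppose that a nonzero real polynomial $P=\alpha\tau^2+\beta(\xi)\tau+\gamma(\xi)$ of degree at most two vanishes on $\Sigma$. If $\alpha=0$, then $\gamma$ vanishes wherever $\beta$ does. So $\Lambda=-\gamma/\beta$ is a polynomial of linear growth, which is impossible.

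If $\alpha\ne0$, then $P$ is irreducible over $\mathbb C$, because $\Lambda$ is not affine. The entire function $L-1$ vanishes on an open piece of $\{P=0\}$, hence on all of it. Therefore the second root $-\beta/\alpha-\Lambda$ also solves $L=1$. By uniqueness $\Lambda=-\beta/(2\alpha)$, which is again impossible.\fin

For uniform directions, the role of the shared run can be seen exactly, even with heavy tails.

\begin{theorem}\label{iso}
Identify $\mathbb R^2$ with $\mathbb C$. Let $V=ce^{i\theta}$, with $c>0$ and $\theta$ uniform and independent of $S$, and assume only $\E S<\infty$. Let $A$ and $B$ be the elapsed and residual durations of the run in progress at time $t$. Then, for all integers $k\ge1$,
\begin{equation}\label{holo}
\E\Big[X(t)^k\,\overline{(X(2t)-X(t))}^{\,k}\Big]=c^{2k}\,\E\big[(A\wedge t)^k(B\wedge t)^k\big].
\end{equation}
Within this class, the laws of $(X(t),X(2t))$ for $t$ in an unbounded set determine $c$ and the law of $S$.
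\end{theorem}

\pf Condition on all the durations and on the direction of the shared run. Since $\E(x+\rho e^{i\theta})^k=x^k$, the other runs disappear one at a time. This proves \eqref{holo}.

These moments determine the law of $c^2(A\wedge t)(B\wedge t)$. Letting $t\to\infty$, we obtain the law of $(cS)^2U(1-U)$ under $\mu^*$. The function $\E[U(1-U)]^{iy}=\Gamma(1+iy)^2/\Gamma(2+2iy)$ has no real zeros. Hence the law of $cS$ under $\mu^*$ is determined, and so is that of $cB$. Given the latter,
$$\E|X(t)|^2=2\int_0^{ct}(ct-x)\mathrm P\{cB>x\}dx$$
is strictly increasing in $ct$, and determines $c$.\fin

\section{Identification of the law of the runs}

The main result of this section is the following.

\begin{theorem}\label{ident}
Let $\mu$ and $\tilde\mu$ be admissible. Suppose that they give the same law to $(X(t),X(2t))$ for all $t$ in an unbounded set, for instance $t\in\Delta\mathbb N$. Then $\mu=\tilde\mu$ in each of the following cases:
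\begin{itemize}
\item[a)] the surface $\Sigma$ of $\mu$ is not contained in a quadric, as happens when all exponential moments of $S$ are finite;
\item[b)] $\mu$ is the law of a classical flight.
\end{itemize}
\end{theorem}

In Section 4 we also need a stability estimate. We obtain uniqueness and stability together by computing with sequences of functions, modulo very small ones.

Fix sequences $r_\nu\to0$ and $N_\nu\to\infty$ with $N_\nu r_\nu\le1$. We usually omit the index $\nu$. Let $\mathcal O$ be the set of sequences of functions that are holomorphic and uniformly bounded on a fixed neighbourhood of $0\in\mathbb C^d$. Write $|f|_r$ for the supremum of $|f|$ on the polydisc of radius $r$, and put
$$v(f)=\frac{\log|f|_r}{N\log r}.$$
We call $f\in\mathcal O$ \emph{negligible}, and write $f\approx0$, if $\liminf v(f)>0$. This means that $|f|_r\le r^{\alpha N}$ for some $\alpha>0$ and all large $\nu$. We call $f$ \emph{regular} if $v(f)\to0$.

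\begin{lemma}\label{negl}
\begin{itemize}
\item[i)] Negligibility is unaffected by multiplying $r$ by a constant. Negligible sequences form an ideal. They are preserved by differentiation and by substitution of maps with components in $\mathcal O$ that fix the origin.
\item[ii)] If $f_1$ is regular and $f_1f_2\approx0$, then $f_2\approx0$.
\item[iii)] A sequence that is not negligible has a regular subsequence. A sequence converging near $0$ to a function $f\not\equiv0$ is regular.
\end{itemize}
\end{lemma}

\pf We may assume that all functions are bounded by $1$. For a constant $C>1$ and large $\nu$, the three circles theorem gives $|f|_{Cr}\le|f|_r^{1/2}$. Together with Cauchy's inequalities, this proves i).

Let $m(f)$ be the mean of $\log|f|$ on the torus of radius $2r$. The function $\log|f|$ is nonpositive and subharmonic in each variable, and the Poisson kernel is at least $1/3$ on the disc of half the radius. Hence $\log|f|_r\le3^{-d}m(f)$, and
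$$\tfrac12\log|f_1f_2|_r\ge\log|f_1f_2|_{2r}\ge m(f_1)+m(f_2)\ge3^d(\log|f_1|_r+\log|f_2|_r).$$
Thus $v(f_1f_2)\le2\cdot3^d(v(f_1)+v(f_2))$, which gives ii).

The first part of iii) holds because $v\ge0$. If the limit has a nonzero Taylor coefficient of order $k$, then $|f|_r\ge r^k/C$ for large $\nu$, so $v(f)\to0$.\fin

In particular, for constant sequences $\approx$ means equality.

Near $\Sigma$ we use the coordinates $(z,\xi)$, where $z=\tau-\Lambda(\xi)$. Subscripts on $\Lambda$ denote partial or directional derivatives. The chord from $p(\xi-\eta a)$ to $p(\xi+\eta a)$ has coordinates $(z(s),\xi+sa)$, $-\eta\le s\le\eta$, with
\begin{equation}\label{chord}
z(s)=(\eta^2-s^2)\beta(s),\qquad \beta(s)=\tfrac12\Lambda_{aa}(\xi)+\tfrac s6\Lambda_{aaa}(\xi)+O(\eta^2).
\end{equation}
Indeed, $\beta(s)$ is the second divided difference of $x\mapsto\Lambda(\xi+xa)$ at $-\eta,s,\eta$.

We first invert the X-ray transform when there are no endpoint factors.

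\begin{lemma}\label{xray}
Let $f,\Lambda\in\mathcal O$, with $\Lambda(0)=0$ and $\Lambda_{11}(0)$ bounded away from $0$. If $u(\xi,\xi')=\int_0^1f((1-t)p(\xi)+tp(\xi'))dt$ is negligible, so is $f$.
\end{lemma}

\pf Write $f=\sum_kz^kf_k(\xi)$ and $F_k=(\Lambda_{11}/2)^kf_k$. With $a=(1,0)$, formula \eqref{chord} gives $u(\xi-\eta a,\xi+\eta a)=\sum_k\eta^{2k}I_k(\xi,\eta)$, where
$$I_k(\xi,\eta)=\frac12\int_{-1}^1(1-\sigma^2)^k\chi^kF_k(\xi+\sigma\eta a)d\sigma,\qquad
\chi=\frac{2\beta(\sigma\eta)}{\Lambda_{11}(\xi+\sigma\eta a)}=1+O(|\eta|).$$
Suppose that $|u|_{3r}\le r^{\alpha N}$ with $\alpha\le1$. Put $K=\lfloor\alpha N/20\rfloor$, $\eta_0=r/K$, and $x_k=\eta_0^{2k}|F_k|_{2r-k\eta_0}$ for $k\le K$. For large $\nu$, $|\eta|\le\eta_0$ and $k\le K$, we have $|\chi|^k\le2$. Moreover $|I_m(\xi,0)|\ge|F_m(\xi)|/(m+1)$.

Compare the coefficients of $\eta^{2m}$, $m\le K$, and apply Cauchy's inequality on $|\eta|=\eta_0$. We get
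$$x_m\le(K+1)\Big(r^{\alpha N}+2\sum_{k<m}x_k\Big),\qquad\text{hence}\qquad x_m\le(2K+3)^{K+1}r^{\alpha N}.$$
For large $\nu$ we have $\eta_0\ge r^2$ and $2K+3\le1/r$. Therefore $|f_k|_r\le r^{\alpha N-7K}\le r^{13K}$ for $k\le K$. On $|z|\le r$, the terms with $k>K$ add up to at most $(Cr)^K$. Thus $f\approx0$.\fin

The central step is the removal of the endpoint factors. We use the classical theorem of Maschke, Pick and Berwald (see Nomizu and Pinkall (1988)) in the following form. Suppose that $\Lambda$ has a positive definite Hessian on a planar domain, and that at each point the quadratic form $a\mapsto\Lambda_{aa}$ divides the cubic form $a\mapsto\Lambda_{aaa}$. Then the graph of $\Lambda$ lies in a quadric.

\begin{lemma}\label{rigid}
Let $\Lambda,g,\tilde\Lambda,\tilde g\in\mathcal O$ be real for real arguments, with $\Lambda(0)=\tilde\Lambda(0)=0$ and $g(0)=\tilde g(0)=1$. Define $J,\tilde J$ by \eqref{J}. Suppose that $(\Lambda,g)$ converges to the pair of an admissible law whose surface is not contained in a quadric. If $\Lambda\approx\tilde\Lambda$ and $J\approx\tilde J$, then $g\approx\tilde g$.
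\end{lemma}

\pf Replacing $\tilde\Lambda$ by $\Lambda$ changes $\tilde J$ negligibly, so we assume $\tilde\Lambda=\Lambda$. Let $D$ denote ordinary differentiation in $(\tau,\xi)$. Put
$$\varphi=g^{-1/2},\qquad b=D\varphi/\varphi,\qquad Q=D^2\varphi/\varphi,$$
and similarly with tildes. Let $w=\tilde b-b$ and $R=\tilde Q-Q$.

We take components in the frame $T_0=\partial_\tau$, $T_i=\partial_{\xi_i}+\Lambda_i\partial_\tau$ of the coordinates $(z,\xi)$. The indices $i,j,l$ range over $\{1,2\}$, and a subscript $a$ refers to $a_1T_1+a_2T_2$. We have $D_{T_i}T_j=\Lambda_{ij}T_0$, and the other derivatives of the frame vanish. A superscript $(k)$ denotes the coefficient of $z^k$.

\emph{Step 1: short chords.} Along a chord $q(t)=q(0)+t\delta$, $0\le t\le1$, define
$$y(t)=\varphi(q(1))\varphi(q(t))\int_t^1g(q(x))dx,\qquad
\tilde y(t)=\tilde\varphi(q(0))\tilde\varphi(q(t))\int_0^t\tilde g(q(x))dx.$$
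Then $y''=Q[\delta,\delta]y$, with $y(1)=0$, $y'(1)=-1$ and $y(0)=J$. Likewise $\tilde y''=\tilde Q[\delta,\delta]\tilde y$, with $\tilde y(0)=0$, $\tilde y'(0)=1$ and $\tilde y(1)=\tilde J$. Integrating the derivative of $\tilde y'y-\tilde yy'$, we obtain
$$\tilde J-J=\int_0^1R[\delta,\delta]\,y\tilde y\,dt,\qquad y\tilde y=t(1-t)(1+O(|\delta|^2)).$$
For the chord \eqref{chord}, with fixed real $a\ne0$, this reads
\begin{equation}\label{wr}
\tilde J-J=\frac1{2\eta}\int_{-\eta}^\eta(\eta^2-s^2)(1+O(\eta^2))\big(R_{aa}+2\dot zR_{0a}+\dot z^2R_{00}\big)ds.
\end{equation}
Every Taylor coefficient in $\eta$ of \eqref{wr} is negligible. It is also a finite linear combination, over $\mathcal O$, of derivatives of the components of $R$ at $z=0$. So we may drop any components already known to be negligible. The coefficient of $\eta^2$ gives
\begin{equation}\label{R0}
R^{(0)}_{ij}\approx0.
\end{equation}

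Let $k\in\{0,1\}$, and suppose that
\begin{equation}\label{Hk}
R^{(m)}_{ij}\approx0\quad(m\le k),\qquad R^{(m)}_{0i}\approx R^{(m)}_{00}\approx0\quad(m<k).
\end{equation}
Since $z=O(\eta^2)$ and $\dot z=O(\eta)$, the last bracket in \eqref{wr} reduces to
$$z^{k+1}R^{(k+1)}_{aa}(\xi)+2z^k\dot zR^{(k)}_{0a}(\xi+sa)+z^k\dot z^2R^{(k)}_{00}(\xi)+O(\eta^{2k+3}).$$
Write $\eta^2-s^2=z/\beta$ and integrate the second and third terms by parts. We have $\ddot z=-\Lambda_{aa}+O(\eta)$ and $\dot\beta/\beta=\Lambda_{aaa}/(3\Lambda_{aa})+O(\eta)$. To leading order, all three terms become multiples of $\int z^{k+2}ds$. The coefficient of $\eta^{2k+4}$ gives
\begin{equation}\label{jet}
(k+2)R^{(k+1)}_{aa}-2\sum_{i,j}a_ia_j\partial_iR^{(k)}_{0j}+\frac{2\Lambda_{aaa}}{3\Lambda_{aa}}R^{(k)}_{0a}+\Lambda_{aa}R^{(k)}_{00}\approx0.
\end{equation}

After multiplication by $\Lambda_{aa}$, this is a quartic form in $a$ with negligible coefficients. We may therefore substitute the complex vectors
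$$a_\pm(\xi)=\Big(-\Lambda_{12}\pm\sqrt{-1}\,\sqrt{\Lambda_{11}\Lambda_{22}-\Lambda_{12}^2},\ \Lambda_{11}\Big),$$
which form a basis and satisfy $\Lambda_{aa}=0$. We find $\Lambda_{aaa}R^{(k)}_{0a}\approx0$ for $a=a_\pm$. The limits of the two functions $\Lambda_{aaa}$, $a=a_\pm$, are conjugate for real $\xi$. By the theorem quoted above, they do not vanish identically, so both sequences are regular. Hence \eqref{Hk} implies
\begin{equation}\label{gain}
R^{(k)}_{0i}\approx0,\qquad(k+2)R^{(k+1)}_{ij}+\Lambda_{ij}R^{(k)}_{00}\approx0.
\end{equation}

\emph{Step 2: compatibility.} The tensors $D^3\varphi$ and $D^3\tilde\varphi$ are symmetric. Hence
$$(D_TR)(T',T'')+\tilde b(T)R(T',T'')+w(T)Q(T',T'')$$
is symmetric in $T$ and $T'$. From now on, components without a superscript are evaluated at $z=0$. Using \eqref{R0}, we get
\begin{align}
w_iQ_{lj}-w_lQ_{ij}&\approx\Lambda_{ij}R_{0l}-\Lambda_{lj}R_{0i},\label{c1}\\
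w_iQ_{0j}-w_0Q_{ij}&\approx R^{(1)}_{ij}+\Lambda_{ij}R_{00}-\partial_iR_{0j}-\tilde b_iR_{0j},\label{c2}\\
w_iQ_{00}-w_0Q_{0i}&=R^{(1)}_{0i}+\tilde b_0R_{0i}-\partial_iR_{00}-\tilde b_iR_{00}.\label{c3}
\end{align}

\emph{Step 3: $w_1\approx w_2\approx0$.} Suppose the contrary. By conjugation, $|w_{a_+}|_r=|w_{a_-}|_r$. After passing to a subsequence, both $w_{a_+}$ and $w_{a_-}$ are regular. Put $\hat a=(-w_2,w_1)$. Then
$$w_{\hat a}=0,\qquad\Lambda_{\hat a\hat a}=w_{a_+}w_{a_-}/\Lambda_{11}.$$

By \eqref{gain} with $k=0$, we have $R_{0i}\approx0$ and $R^{(1)}_{ij}\approx-\Lambda_{ij}R_{00}/2$. Equation \eqref{c1} now gives $Q_{\hat aj}\approx0$. Contracting \eqref{c2} twice with $\hat a$ gives $\Lambda_{\hat a\hat a}R_{00}\approx0$. Hence $R_{00}\approx0$ and $R^{(1)}_{ij}\approx0$. Thus \eqref{Hk} holds with $k=1$, and \eqref{gain} yields $R^{(1)}_{0i}\approx0$.

All the right-hand sides in \eqref{c1}--\eqref{c3} are therefore negligible. It follows that
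$$w_{a_+}Q_{mm'}\approx w_mQ_{a_+m'},\qquad m,m'\in\{0,1,2\}.$$
By Lemma \ref{negl}, every $2\times2$ minor of $Q$ is negligible. So the limit of $Q(0)$ has rank at most one. On the other hand,
$$Q(0)=\tfrac34Dg(0)\otimes Dg(0)-\tfrac12D^2g(0).$$
In the limit, $D^2g(0)$ is the second moment matrix of $(-S,Y)$ under $\mu^*$, which is positive definite by (A1). Then $Q(0)$ is negative definite on the plane $\ker Dg(0)$, and has rank at least two. This is a contradiction.

\emph{Step 4: conclusion.} The function $\log(\tilde\varphi/\varphi)\circ p$ vanishes at $0$ and has gradient $(w_1,w_2)\approx0$. Hence $g\circ p\approx\tilde g\circ p$, and $J\approx\tilde J$ gives $G\approx\tilde G$. Now apply Lemma \ref{xray} to $g-\tilde g$.\fin

\noindent{\bf Proof of Theorem \ref{ident}.} By Theorem \ref{asym}, $\Lambda=\tilde\Lambda$ and $J=\tilde J$. It suffices to prove that $g=\tilde g$. In case a), apply Lemma \ref{rigid} to constant sequences.

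In case b), rescale so that $\lambda=c=1$. Then $L=((1+\tau)^2-|\xi|^2)^{-1/2}$ and $g=(1+\tau)L^3$. Thus $\Lambda=\rho-1$, where $\rho=\sqrt{1+|\xi|^2}$. With $\gamma_i=\xi_i/\rho^2$, differentiation gives, on $\Sigma$,
$$b_i=-\tfrac12\gamma_i,\quad Q_{ij}=\tfrac34\gamma_i\gamma_j-\tfrac32\rho\Lambda_{ij},\quad
Q_{0i}=\tfrac34(\rho+\rho^{-1})\gamma_i,\quad\Lambda_{aaa}=-3\gamma_a\Lambda_{aa}.$$
Relations \eqref{R0}, \eqref{jet} with $k=0$, \eqref{c1} and \eqref{c2} did not use the hypothesis on quadrics, and here they are equalities. From \eqref{jet} and \eqref{c2},
\begin{equation}\label{P}
w_aQ_{0a}-w_0Q_{aa}=(\tfrac32\gamma_a-w_a)R_{0a},\qquad a=a_\pm.
\end{equation}
From \eqref{c1}, $R_{0i}=\frac32\rho w_i$ wherever $w_1\gamma_2=w_2\gamma_1$. At the origin, \eqref{P} therefore gives $w_1=w_2=0$.

Let $h=(\tilde\varphi/\varphi)\circ p$. Then $h(0)=1$, $\nabla h(0)=0$, and \eqref{R0} reads
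\begin{equation}\label{heq}
h_{ij}+b_ih_j+b_jh_i=hw_0\Lambda_{ij}.
\end{equation}
The operator on the left sends $1$ to $0$ and $|\xi|^2$ to $2\rho\Lambda_{ij}$. Put $\vartheta=w_0(0)/2$. The function $h-1-\vartheta|\xi|^2$ is $O(|\xi|^3)$, and the operator sends it to a multiple of $\Lambda_{ij}$. If it were nonzero, its lowest homogeneous part $P$ would satisfy $P_{12}=0$ and $P_{11}=P_{22}$. This forces $\deg P\le2$, a contradiction.

Hence $h=1+\vartheta|\xi|^2$. With $u=2\vartheta\rho^2/h$, we get $w_i=u\gamma_i$ and, by \eqref{heq}, $w_0=u/\rho$. Equation \eqref{P} becomes $u^2=u$. No value of $\vartheta$ gives $u\equiv1$, so $\vartheta=0$ and $h\equiv1$. Thus $G=\tilde G$, and Lemma \ref{xray} gives $g=\tilde g$.\fin

{\bf Remark 3.1} Consider flights in $\mathbb R^d$, $d\ge3$, with bounded velocities not confined to a hyperplane, and non-arithmetic durations with all exponential moments finite. These are identified too: apply case a) to every planar projection and use the Cram\'er--Wold device.

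{\bf Remark 3.2} Theorem \ref{ident} leaves open the admissible laws, other than the classical one, whose surface is a quadric.

\section{Large sample properties and the optimal rate}

We observe $X(i\Delta)$, $i=0,\dots,n$. Fix $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. Let $\mathcal M$ be the class of laws with $S\le1$ and $|V|\le1$ such that
\begin{itemize}
\item[(B1)] the law of $S$ dominates $\varepsilon$ times Lebesgue measure on some interval of length $\varepsilon$;
\item[(B2)] $\E(x\cdot Z)^2\ge\varepsilon|x|^2$ for all $x\in\mathbb R^3$.
\end{itemize}
Below, $C$, $\kappa$ and $n_0$ denote positive constants that depend only on $\varepsilon$ and may change from line to line. Since $\E S\ge\varepsilon$, the functions $\Lambda$, $g$ and $J$ are holomorphic and bounded on a common neighbourhood of $0$, uniformly over $\mathcal M$.

Our loss is the Wasserstein distance $W$ of order one between duration-biased laws. We use $\mu^*$ because runs of vanishing duration can carry much of the mass of $\mu$ without affecting the path.

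\begin{lemma}\label{unif}
The following hold uniformly over $\mathcal M$.
\begin{itemize}
\item[i)] Let two variables bounded by $1$ depend on the increments before time $s$ and after time $s+t$ respectively. Then their covariance is at most $Ce^{-\kappa t}$ in modulus.
\item[ii)] For complex $\xi,\xi'$ in a fixed neighbourhood of $0$, the error in \eqref{limit} is at most $Ce^{-\kappa t}$.
\end{itemize}
\end{lemma}

\pf Let $\Xi_t$ be the Markov process formed by the residual duration and the velocity, and let $\pi$ be its stationary law. Put $k=\lceil4/\varepsilon\rceil$. By (B1), the law of a sum of $k$ durations dominates $\kappa$ times Lebesgue measure on an interval of length $2$. So, from any initial state, the law of the time of the $(k+1)$-th turn dominates $\kappa$ times Lebesgue measure on one fixed interval of length $1$. Thus $\Xi_{k+1}$ satisfies Doeblin's condition uniformly, which gives i).

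The operators $P^\xi_tf(x)=\E_x[e^{\xi\cdot X(t)}f(\Xi_t)]$ form a semigroup on the bounded measurable functions. They are holomorphic in $\xi$ and satisfy
$$\|P^\xi_t-P^0_t\|\le e^{t|\xi|}-1,\qquad\|P^0_t-\pi\|\le Ce^{-\kappa t}.$$
We apply the perturbation theorem for a simple isolated eigenvalue (Nagaev's method; see Hennion and Herv\'e (2001)). For small $\xi$ it gives $P^\xi_t=e^{t\Lambda^\circ(\xi)}(\Pi_\xi+O(e^{-\kappa t}))$, where $\Lambda^\circ$ and the rank-one projection $\Pi_\xi$ are holomorphic. The constants depend only on the two displayed bounds. Finally, $M_t(\xi,\xi')=\pi P^\xi_tP^{\xi'}_t1$. Theorem \ref{asym} identifies $\Lambda^\circ$ and $\pi\Pi_\xi\Pi_{\xi'}1$ for real arguments, hence for complex ones.\fin

\begin{lemma}\label{stab}
Let $\ell\ge3$, $0<N\le\ell/\log\ell$ and $\mu,\tilde\mu\in\mathcal M$. If $|M_\ell-\tilde M_\ell|_{1/\ell}\le\ell^{-N}$, then $W(\mu^*,\tilde\mu^*)\le C/N$.
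\end{lemma}

\pf Otherwise there is a sequence of such data with $NW(\mu^*,\tilde\mu^*)\to\infty$. Then $N\to\infty$, $r=1/\ell\to0$ and $Nr\le1$. We may assume that $\mu$ converges weakly. The limit satisfies (B1) and (B2). Removing a possible atom at the origin does not change its functions $\Lambda$ and $g$, and leaves an admissible law with bounded runs. By Lemma \ref{quadric}, its surface is not contained in a quadric.

For large $\nu$ we have $|\ell\Lambda|_r\le2$, because $|\nabla\Lambda(0)|\le1$. Since $J(\xi,\xi)=1$, Lemma \ref{unif} gives
$$M_\ell(\xi,\xi)/M_\ell(\xi,0)=e^{\ell\Lambda(\xi)}+O(e^{-\kappa\ell})$$
on the polydisc of radius $r$, and $e^{-\kappa\ell}\le r^{\kappa N}$. The same holds for $\tilde\mu$. The exponential is bi-Lipschitz on the disc of radius $2$, so $|\ell\Lambda-\ell\tilde\Lambda|_r\le C(r^N+r^{\kappa N})$. Using Lemma \ref{unif} again, first with $\xi'=0$, we obtain $J\approx\tilde J$. By Lemma \ref{rigid}, $|g-\tilde g|_r\le r^{\alpha N}$ for some $\alpha\in(0,1]$ and all large $\nu$.

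We pass from moments to $W$ in the usual way (compare Kong and Valiant (2017)). Let $K=\lfloor\alpha N/4\rfloor$. The moments of $\mu^*$ and $\tilde\mu^*$ of order at most $K$ differ by at most $K!\,r^{\alpha N-K}\le r^{2K}$. By Jackson's theorem, a $1$-Lipschitz function on $[-1,1]^3$ that vanishes at $0$ is within $C/K$ of a polynomial of degree $K$. This polynomial is bounded by a constant, so the absolute values of its coefficients sum to at most $C^K$. Hence $W\le C/K+(Cr^2)^K=O(1/N)$, a contradiction.\fin

We can now define the estimator. Put $\ell=\Delta\lceil(\log n)/\Delta\rceil$, $m=\lfloor n\Delta/(2\ell)\rfloor$ and $D_j=X(j\ell)-X((j-1)\ell)$. Let
\begin{equation}
\hat M(\xi,\xi')=\frac1m\sum_{j=1}^m\exp\{\xi\cdot D_{2j-1}+\xi'\cdot D_{2j}\}.
\end{equation}
Let $\hat\mu_n$ minimize $|\hat M-M_\ell|_{1/\ell}$ over $\mathcal M$, up to an error $1/n$. It can be chosen measurably from a countable dense family.

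\begin{theorem}\label{upper}
For all $n\ge n_0$ and $\Delta\ge1$,
\begin{equation}
\sup_{\mu\in\mathcal M}\E_\mu W(\hat\mu_n^*,\mu^*)\le C\,\frac{\log(\Delta+\log n)}{\log n}.
\end{equation}
\end{theorem}

\pf On the polydisc of radius $2/\ell$, the summands of $\hat M$ are bounded by a constant. By Lemma \ref{unif} i), $\E|\hat M-M_\ell|\le C/\sqrt m$ at each point of this polydisc. Cauchy's integral formula then gives $\E|\hat M-M_\ell|_{1/\ell}\le C/\sqrt m$, and $m\ge\kappa n/\log n$.

By Markov's inequality, outside an event of probability $Cn^{-1/5}$, the functions $M_\ell$ of $\hat\mu_n$ and $\mu$ differ by at most $n^{-1/4}$ on the polydisc of radius $1/\ell$. Apply Lemma \ref{stab} with $N=\log n/(4\log\ell)$. Since $W$ is bounded and $\ell\le\Delta+\log n$, the result follows.\fin

\begin{theorem}\label{lower}
For all $n\ge n_0$ and $\Delta\ge(\log n)^2$, every estimator $T_n$ of $\mu^*$ satisfies
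\begin{equation}
\sup_{\mu\in\mathcal M}\E_\mu W(T_n,\mu^*)\ge\kappa\min\Big\{1,\frac{\log\Delta}{\log n}\Big\}.
\end{equation}
This holds already for unit speed and uniform directions independent of the durations.
\end{theorem}

\pf Put
\begin{equation}\label{K}
K=\lceil8\log n/\log\Delta\rceil+8,
\end{equation}
so that $K\le C\sqrt\Delta$. Under $\mu_\pm$, let $V$ be uniform on the unit circle and independent of $S$. Let $S$ have density $2\pm\sin((K+2)\theta)$ on $[1/2,1]$, where $\theta=\arccos(4s-3)$. Both laws dominate one half of the corresponding law with uniform $S$, so they belong to $\mathcal M$.

By trigonometric orthogonality, $\mu_+-\mu_-$ annihilates the polynomials in $Z$ of degree at most $K$. The function $s^{-1}\sin\theta\sin((K+2)\theta)$ has Lipschitz constant at most $CK$, and its integral against $\mu_+^*-\mu_-^*$ is $\pi/6$. Hence $W(\mu_+^*,\mu_-^*)\ge\kappa/K$. By Le Cam's two-point inequality, it suffices to show that the two laws of the data are within $1/2$ in total variation.

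\emph{Smoothing.} The sum of two runs is a submersive function of their durations and directions wherever the directions differ. So, for either sign, its law dominates a fixed multiple of a smooth compactly supported density $\psi$ on $\mathbb R^3$ with finite Fisher information.

Let $m=\lfloor(\Delta-1)/2\rfloor$. A binomial estimate shows that, after discarding mass at most $Ce^{-\kappa\Delta}$, the sum of $m$ runs has a density $f_\pm$ with $\psi^{*\lfloor\kappa\Delta\rfloor}$ as a convolution factor. The Fisher information of $\psi^{*k}$ is at most $C/k$, so $\|\nabla\psi^{*k}\|_1\le C/\sqrt k$. Splitting the factor into $K+1$ groups gives
$$\|\partial^\gamma f_\pm\|_1\le(CK/\Delta)^{|\gamma|/2},\qquad|\gamma|\le K+1.$$
By Taylor's formula with remainder of order $K$,
\begin{equation}\label{smooth}
\|f_\pm*(\mu_+-\mu_-)\|_1\le\frac{2\cdot3^K}{K!}(CK/\Delta)^{K/2}\le(C/\Delta)^{K/2}.
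\end{equation}

\emph{Replacement.} Following Lindeberg, we change the law of the runs one at a time. Run $0$ is the part of the initial run after time $0$. Its two laws have equal moments up to order $K-1$, so \eqref{smooth} applies to it as well. At most $2n\Delta+2$ runs affect the data. When we change run $j$, the earlier runs have sign $+$ and the later ones have sign $-$.

If $j\le m$, runs $j,\dots,j+m$ end by time $\Delta$. The data depend on them only through their sum, and \eqref{smooth} applies.

If $j>m$, condition on the runs outside the block $j-m,\dots,j+m$. Let $P$ and $P'$ be the sums of the first and last $m$ runs of the block, and let $Z=(S,Y)$ be the middle run. At most one observation falls within the block. Let $t_0$ be the time from the start of the block to the next observation. There are three cases.
\begin{itemize}
\item The middle run ends by $t_0$. This event and the data are functions of $P+Z$ and the last $m$ runs, so \eqref{smooth} applies.
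\item The middle run starts after $t_0$. This event and the data are functions of the first $m$ runs and $Z+P'$, so \eqref{smooth} applies.
\item At time $t_0$ a fraction $u$ of the middle run has elapsed. The data are then functions of $x\in\mathbb R^2$ and $x'\in\mathbb R^3$, where $(t_0,x)=P+uZ$ and $x'=(1-u)Z+P'$.
\end{itemize}
On the third event, apart from the discarded mass, $(x,x')$ has density
$$\int\mu_\pm(dZ)\,S\int_0^1f_+\big((t_0,x)-uZ\big)f_-\big(x'-(1-u)Z\big)du.$$
Expand the product $f_+f_-$ in $Z$ to degree $K-1$. The polynomial part, multiplied by $S$, cancels between the two signs. For the remainder we use $\sup_t\|\partial^\gamma f_+(t,\cdot)\|_1\le\|\partial_t\partial^\gamma f_+\|_1$, and again obtain the bound $(C/\Delta)^{K/2}$ in $L^1$.

The total variation distance is therefore at most $Cn\Delta\{(C/\Delta)^{K/2}+e^{-\kappa\Delta}\}$. By \eqref{K}, this is less than $1/2$ for $n\ge n_0$.\fin

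{\bf Remark 4.1} By Theorems \ref{upper} and \ref{lower}, the minimax risk has order $\log\Delta/\log n$ for $(\log n)^2\le\Delta\le n$. For any sequence $\Delta_n\ge1$, uniformly consistent estimators on $\mathcal M$ exist if and only if $\log\Delta_n/\log n\to0$. We do not claim that the rate of Theorem \ref{upper} is optimal for bounded $\Delta$.

\section{Comparison with independent increments}

The pseudo-likelihood of De Gregorio (2007) is the likelihood of $n$ independent copies of $X(\Delta)$. In our problem, the rate in that experiment is strictly slower than the rate for one sampled path whenever $(\log n)^2\le\Delta=n^{o(1)}$.

\begin{theorem}\label{indep}
Let $n\ge n_0$ and $\Delta\ge(\log n)^2$. Every estimator $T_n$ based on $n$ independent copies of $X(\Delta)$ satisfies
\begin{equation}
\sup_{\mu\in\mathcal M}\E_\mu W(T_n,\mu^*)\ge\kappa\min\Big\{1,\frac{\log\Delta}{\log n}\Big\}^{1/2}.
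\end{equation}
\end{theorem}

\pf Take $K$ as in \eqref{K}. Under $\mu_0$, let $S$ be uniform on $[1/2,1]$, and let $Y$ be independent of $S$ and uniform on the disc of radius $1/2$. Choose points $(s_i^\pm,\rho_i^\pm)$, $1\le i\le2K+2$, in $[1/2,1]\times[0,1/2]$, at mutual distances at least $\kappa/\sqrt K$. Let $\sigma_i^\pm$ be the uniform law on the circle $\{s=s_i^\pm,\ |y|=\rho_i^\pm\}$. For $x\in\mathbb R^{2K+2}$ with $\sum|x_i|=1$, put
$$\mu_x=\tfrac12\mu_0+\tfrac12\sum_i(x_i^+\sigma_i^++x_i^-\sigma_i^-)\in\mathcal M,$$
where $x_i^+$ and $x_i^-$ are the positive and negative parts of $x_i$.

By rotation invariance, $\Lambda$ and $J(0,\cdot)$ are power series in $\xi\cdot\xi$. Their first $K$ nonconstant coefficients, together with $\E S$, are $2K+1$ continuous functions of $x$. By the Borsuk--Ulam theorem, they all agree at some pair $x,-x$.

Test $\mu_x^*-\mu_{-x}^*$ against the distance from $(s,|y|)$ to the points $(s_i^\pm,\rho_i^\pm)$ charged by $-x$. The contributions of $\mu_0$ cancel, because the mean durations agree. Hence $W(\mu_x^*,\mu_{-x}^*)\ge\kappa/\sqrt K$.

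It remains to compare the two laws of $X(\Delta)$. Fix a small $r_1>0$. For real $\omega$ with $|\omega|\le r_1$, both laws satisfy $\Lambda(i\omega)\le-\kappa|\omega|^2$. By Lemma \ref{unif} ii) and the Schwarz lemma, their characteristic functions differ there by at most
$$C\Delta(C|\omega|)^{2K}e^{-\kappa\Delta|\omega|^2}+Ce^{-\kappa\Delta}\le C\Delta(CK/\Delta)^K+Ce^{-\kappa\Delta}.$$

Runs $1,\dots,\lfloor\Delta\rfloor-1$ end by time $\Delta$. Except on an event of probability $Ce^{-\kappa\Delta}$, at least $\Delta/4$ of them come from $\mu_0$. Discard that event and condition on the types and durations of the runs. We see that the remaining measures have Fourier transforms bounded by $|\chi|^{\Delta/4}$, where $\chi$ is the characteristic function of $Y$ under $\mu_0$. Since $\chi\in L^2$ and $\sup_{|\omega|\ge r_1}|\chi|<1$,
$$\int_{|\omega|\ge r_1}|\chi|^{\Delta/2}d\omega\le Ce^{-\kappa\Delta}.$$

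Both laws are supported in the disc of radius $\Delta$. By Plancherel's identity and the Cauchy--Schwarz inequality, their total variation distance is at most $C\Delta^2\{(CK/\Delta)^K+e^{-\kappa\Delta}\}$. For $n\ge n_0$ we have $CK/\Delta\le\Delta^{-1/3}$, so by \eqref{K} this distance is less than $1/(2n)$. The $n$-fold products are then within $1/2$, and the two-point inequality concludes the proof.\fin

\section*{References}
\begin{description}\small\itemsep0pt
\item Asmussen, S. (2003). \emph{Applied Probability and Queues}, 2nd ed. Springer.
\item Bailey, J.D., Claridge, J. (2026). Effect of sampling on the descriptive distributions of correlated random walks. arXiv:2607.03186.
\item Ceccarelli, A., Browning, A.P., Baker, R.E. (2026). Structural identifiability of partially-observed stochastic processes: from single-particle trajectories to total particle density data. arXiv:2605.13504.
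\item Codling, E.A., Hill, N.A. (2005). Sampling rate effects on measurements of correlated and biased random walks. \emph{J. Theor. Biol.} 233, 573--588.
\item De Gregorio, A. (2007). Parametric estimation for planar random flights observed at discrete times. arXiv:math/0703887.
\item Duval, C. (2012). Nonparametric estimation of a renewal reward process from discrete data. arXiv:1207.1611.
\item Duval, C. (2014). When is it no longer possible to estimate a compound Poisson process? \emph{Electron. J. Stat.} 8, 274--301.
\item Duval, C., Hoffmann, M. (2011). Statistical inference across time scales. \emph{Electron. J. Stat.} 5, 2004--2030.
\item Hennion, H., Herv\'e, L. (2001). \emph{Limit Theorems for Markov Chains and Stochastic Properties of Dynamical Systems by Quasi-Compactness}. Lecture Notes in Math. 1766, Springer.
\item Iacus, S.M., Yoshida, N. (2006). Estimation for the discretely observed telegraph process. arXiv:math/0612784.
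\item Ilmavirta, J., Paternain, G.P. (2018). Functions of constant geodesic X-ray transform. arXiv:1812.03515.
\item John, F. (1938). The ultrahyperbolic differential equation with four independent variables. \emph{Duke Math. J.} 4, 300--322.
\item Kolesnik, A.D., Orsingher, E. (2005). A planar random motion with an infinite number of directions controlled by the damped wave equation. \emph{J. Appl. Probab.} 42, 1168--1182.
\item Kong, W., Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2218--2247.
\item Nomizu, K., Pinkall, U. (1988). Cubic form theorem for affine immersions. \emph{Results Math.} 13, 338--362.
\item Plank, M.J., Codling, E.A. (2009). Sampling rate and misidentification of L\'evy and non-L\'evy movement paths. \emph{Ecology} 90, 3546--3553.
\item Rosser, G., Fletcher, A.G., Maini, P.K., Baker, R.E. (2013). The effect of sampling rate on observed statistics in a correlated random walk. \emph{J. R. Soc. Interface} 10, 20130273.
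\item Stadje, W. (1987). The exact probability distribution of a two-dimensional random walk. \emph{J. Stat. Phys.} 46, 207--216.
\item Zaburdaev, V., Denisov, S., Klafter, J. (2015). L\'evy walks. \emph{Rev. Mod. Phys.} 87, 483--530.
\end{description}
\end{document}
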